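# A SHARP THRESHOLD FOR LOCAL TRAINING IN VARIANCE-REDUCED FEDERATED DISTRIBUTIONAL TD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedVR-DistTD learns return distributions across clients by adding a global control direction to same-sample TD differences. For expected returns, such a difference cancels the reward, so clients with different rewards can train locally for arbitrarily long. We show that this fails for return distributions, and we determine how much local training is safe. Let $\tau=\alpha E$ be the step size times the number of local steps, and let $\varrho$ be the maximal correlation between a client's identity and one of its transitions. If $\varrho^2\tau\log(2+\tau)$ is below a universal constant, the expected iterates converge geometrically, whether clients differ in rewards, dynamics, or state distributions. We also give mean-square bounds in this regime. Above another universal constant, the method can diverge even though the clients share their dynamics, all rewards lie within one grid cell, and the expected value estimates converge. The critical amount of local training is therefore $\Theta\big(1/(\varrho^2\log(e/\varrho))\big)$. The logarithm comes from resonance with the synchronization period. With a geometrically distributed number of local steps, the threshold for the expected iterates becomes $\Theta(1/\varrho^2)$.

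## 1 INTRODUCTION

Federated reinforcement learning lets several agents evaluate a policy without pooling their trajectories. To save communication, each agent performs many local updates between exchanges. When environments differ, these updates pull the agents apart, and control variates are the standard remedy (Karimireddy et al., 2020; Mangold et al., 2024; Zhu et al., 2025).

Risk-sensitive applications need the distribution of the return as well as its mean. Anonymous (2027) introduced FedVR-DistTD for this purpose, analyzed it for identical clients, and left heterogeneity open. The method looks well suited to clients that differ only in their rewards. Its local step subtracts two TD directions computed from one sample, which removes their affine offset. In scalar TD the reward occurs only in that offset. In distributional TD, however, the reward shifts probability mass, so it also occurs in the matrix that multiplies the parameter. This leads to the following question.

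*Do same-sample differences protect the return distribution from heterogeneous rewards, as they protect its mean? If not, how much local training is safe?*

A sharp answer must overcome three difficulties.

(1) The distance between rewards is the wrong measure of heterogeneity, because arbitrarily close rewards can cause divergence. What matters is how well the clients can be told apart statistically.

(2) Analyses based on operator similarity allow local training inversely proportional to the heterogeneity. The true threshold is nearly inversely proportional to its square. To see this, one must compare client drift with the dissipation of a nonsymmetric TD operator, uniformly in the horizon.

(3) The control direction is sampled once per round and then held fixed. This periodic sampling can resonate with the TD dynamics. The resulting logarithm must be both bounded and attained by an actual Markov reward process.

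We make three contributions.

- We prove that FedVR-DistTD is stable when $\varrho^2\tau\log(2+\tau)$ is small. This condition does not involve the discount, the dimension, the feature conditioning, or the number of atoms. It yields last-iterate and tail-averaged guarantees with no heterogeneity bias.
- We prove a matching divergence result, including the logarithm, using reward heterogeneity alone. The quantity that diverges is a lower-tail expected shortfall.
- We show that randomizing the number of local steps removes the logarithm from the threshold for the expected iterates.

## 2 RELATED WORK

**Distributional TD with linear features.** Rowland et al. (2018) analyzed categorical backups in the Cramér geometry. Peng et al. (2025) and Jin et al. (2025) showed that, with linear features, return distributions can be learned with sample complexity comparable to that of their means. Anonymous (2027) gave a federated analysis for identical clients. Our results show that the similarity between distributions and means does not extend to stability under local training.

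**Heterogeneous federated TD.** The correction in FedVR-DistTD is of the type used in SVRG (Johnson & Zhang, 2013), FedLin (Mitra et al., 2021), and FedHSA (Zhu et al., 2025). FedHSA removes heterogeneity bias under Markovian sampling. SCAFFLSA (Mangold et al., 2024) does so for independent samples in $O(\mu^{-2}\log(1/\epsilon))$ rounds, where $\mu$ is the stability margin. That round bound does not improve as the clients become similar. Both papers also obtain linear speedups in total sample complexity, which we do not optimize.

**Local training under similarity.** Suppose the local operators are within $\delta$ of their average. SCAFFOLD on quadratics (Karimireddy et al., 2020) and DANE (Shamir et al., 2014; Jiang et al., 2024) then need $O((1+\delta/\mu)\log(1/\epsilon))$ rounds. Acceleration is available for minimization, whereas $\delta/\mu$ is optimal for saddle-point problems (Beznosikov et al., 2021). Here $\delta\le2\varrho$ in the averaged sense, and Section 6.2 has $\delta\asymp\varrho$. In that regime our bound is nearly quadratically better. It also improves on the similarity-free rate of Zhang et al. (2024) when $\varrho^2\log(e/\varrho)\ll\sqrt\mu$, though not in general. The cancellation of first-order drift under averaging, which we use, goes back to Shamir et al. (2014).

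**Table 1: Communication rounds per constant-factor reduction of the error.**

| Work | Problem | Heterogeneity | Rounds |
|---|---|---|---|
| Mangold et al. (2024) | Scalar TD | Arbitrary | $\mu^{-2}$ |
| Zhang et al. (2024) | Exact cocoercive operators | Arbitrary | $\mu^{-1/2}$ |
| Jiang et al. (2024) | Convex minimization | Similarity $\delta$ | $1+\delta/\mu$ |
| Beznosikov et al. (2021) | Saddle points | Similarity $\delta$ | $1+\delta/\mu$ |
| **This work** | **Scalar and distributional TD** | **Correlation $\varrho$** | $1+\varrho^2\log(e/\varrho)/\mu$ |

## 3 PRELIMINARIES AND PROBLEM SETUP

### 3.1 Markov Reward Processes

Each of $N$ clients follows a fixed policy in its own environment. Rewards lie in $[0,1]$, and the discount $\gamma\in(0,1)$ is shared. Let $\mathcal D_i$ be the law of a stationary transition $\xi=(S,\omega,S')$ at client $i$, so that $S$ and $S'$ have the same law. Write $\mathbb E_i$ for expectation under $\mathcal D_i$, and $\bar{\mathbb E}$ for expectation under $\bar{\mathcal D}=N^{-1}\sum_i\mathcal D_i$.

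### 3.2 Linear Categorical Representation

The grid is $\{k\iota_K:0\le k\le K\}$, with $\iota_K=1/(K(1-\gamma))$. Given features $\phi(s)\in\mathbb R^d$ and $\theta=\operatorname{vec}\Theta$ with $\Theta\in\mathbb R^{d\times K}$, the unit-mass signed measure $\eta_\theta(s)$ on this grid has cumulative masses
$$(\Theta^\top\phi(s))_k+\frac{k+1}{K+1},\qquad 0\le k<K .$$
Put $\Sigma_\phi=\bar{\mathbb E}[\phi(S)\phi(S)^\top]$ and $J=I_K\otimes\Sigma_\phi$. The squared Cramér distance, averaged over the pooled state law, is
$$\ell_2^2(\eta_\theta,\eta_{\theta'})=\iota_K\|\theta-\theta'\|_J^2. \tag{3.1}$$
Unmarked norms are Euclidean norms or their operator norms.

### 3.3 Federated Problem Setting

**Assumption 1.** All samples are independent, and those of client $i$ have law $\mathcal D_i$. The features satisfy $\|\phi(s)\|\le1$ and $\Sigma_\phi\succeq\lambda_{\min}I\succ0$. The step size satisfies $0<\alpha\le1/2$.

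Only the pooled covariance must be nonsingular. We set $\kappa_\gamma=1-\sqrt\gamma$ and $\mu=\kappa_\gamma\lambda_{\min}$. A federation is *reward-heterogeneous* if all clients have the same law of $(S,S')$.

We measure heterogeneity by the maximal correlation (Rényi, 1959) between a uniformly chosen client and its transition. This is the least $\varrho\ge0$ such that
$$\frac1N\sum_{i=1}^N(\mathbb E_if-\bar{\mathbb E}f)^2\le\varrho^2\operatorname{Var}_{\bar{\mathcal D}}(f)\qquad\text{for all }f\in L^2(\bar{\mathcal D}). \tag{3.2}$$
It always lies in $[0,1]$. By Cauchy–Schwarz, $\varrho^2\le N^{-1}\sum_i\chi^2(\mathcal D_i\,\|\,\bar{\mathcal D})$.

## 4 FEDVR-DISTTD WITH HETEROGENEOUS CLIENTS

### 4.1 The Categorical TD Direction

Identify $u\in\mathbb R^K$ with the zero-mass grid measure whose cumulative masses are $u$. Push this measure forward by $z\mapsto\omega+\gamma z$, and split each atom linearly between its neighboring grid points. The resulting cumulative masses define $M(\omega)u$.

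The pushforward multiplies the squared $L^2$ norm of the cumulative function by $\gamma$. The splitting replaces that function by its cell averages. Hence $\|M(\omega)\|\le\sqrt\gamma$.

The TD direction is $h(\theta;\xi)=A(\xi)\theta-b(\xi)$, where the offset $b$ is bounded and
$$A(\xi)=I_K\otimes\phi(S)\phi(S)^\top-M(\omega)\otimes\phi(S)\phi(S')^\top .$$
Let $A_i=\mathbb E_iA(\xi)$, $\bar A=\bar{\mathbb E}A(\xi)$, and $D_i=A_i-\bar A$. The target $\theta^\star$ solves $\bar{\mathbb E}h(\theta^\star;\xi)=0$. It exists and is unique by Lemma 1 below. Write $\sigma^2=\bar{\mathbb E}\|h(\theta^\star;\xi)\|^2$.

### 4.2 The Federated Update

In round $r$, every client evaluates $h(\theta^r;\cdot)$ on $B$ samples, and the server averages these $NB$ vectors into $c^r$. Starting from $\theta^r_{i,0}=\theta^r$, client $i$ then takes $E$ steps
$$\theta^r_{i,t+1}=\theta^r_{i,t}-\alpha\big[A(\xi^r_{i,t})(\theta^r_{i,t}-\theta^r)+c^r\big]. \tag{4.1}$$
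The server sets $\theta^{r+1}=N^{-1}\sum_i\theta^r_{i,E}$. The tail average $\bar\theta_R$ is the mean of $\theta^r$ over $\lfloor R/2\rfloor\le r<R$.

Let $x^r=\theta^r-\theta^\star$, with $\theta^0$ deterministic. Independence gives $\mathbb Ex^R=G^Rx^0$, where the *round map* is
$$G=I-\bar Q\bar A,\qquad \bar Q=\frac1N\sum_iQ_i,\qquad Q_i=\alpha\sum_{t<E}(I-\alpha A_i)^t. \tag{4.2}$$
Throughout,
$$\tau=\alpha E,\qquad q=\exp\big(-\tfrac14\min\{\mu\tau,1\}\big).$$

## 5 CONVERGENCE ANALYSIS

### 5.1 Two Ingredients

The first ingredient bounds heterogeneity by the dissipation of the pooled operator. Let $V=(\bar A+\bar A^\top)/2$.

**Lemma 1 (Energy bounds).** *Under Assumption 1, for all $x$ and $i$,*
$$\mu\|x\|^2\le\kappa_\gamma\|x\|_J^2\le\|x\|_V^2\le2\|x\|^2,\qquad \mathbb E_i\|A(\xi)x\|^2\le2x^\top A_ix, \tag{5.1}$$
$$\frac1N\sum_i\|D_ix\|^2\le2\varrho^2\|x\|_V^2,\qquad \frac1N\sum_i\|D_i^\top x\|^2\le2\varrho^2\|x\|_V^2. \tag{5.2}$$

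The second ingredient identifies statistics that follow scalar TD recursions.

**Lemma 2 (Scalar reductions).** *Suppose $M(\omega)^\top\ell=\gamma_\ell(\omega)\ell$ for every reward that occurs. Let $\widetilde G$ be the map (4.2) built from*
$$\widetilde A_i=\mathbb E_i\big[\phi(S)(\phi(S)-\gamma_\ell(\omega)\phi(S'))^\top\big].$$
*Then $\mathbb E(\Theta^R-\Theta^\star)\ell=\widetilde G^R(\Theta^0-\Theta^\star)\ell$. The hypothesis holds in the following cases.*

*(a) Mean. Take $\ell=\mathbf 1$. Then $\gamma_\ell\equiv\gamma$.*

*(b) Shortfall. Let $a\in(0,1]$ be a grid point, and suppose every reward is either **low**, equal to $(1-\gamma)a$, or **high**, equal to $a$. Take $\ell$ to be the indicator of the first $a/\iota_K$ coordinates, which represents $\int(a-z)_+\,d\eta$. Then $\gamma_\ell(\mathrm{low})=\gamma$ and $\gamma_\ell(\mathrm{high})=0$.*

For the shortfall, different rewards thus act as different discounts.

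### 5.2 Global Parameter Convergence

**Proposition 1 (The mean tolerates any local training).** *Under Assumption 1, in a reward-heterogeneous federation, the expected mean of $\eta_{\theta^R}(s)$ converges geometrically to the mean of $\eta_{\theta^\star}(s)$, for every $E$.*

The next two results concern the whole distribution and allow any kind of heterogeneity.

**Proposition 2 (Stability of the round map).** *There are universal constants $c_1,C_1>0$ such that, under Assumption 1 and*
$$\varrho^2\,\tau\log(2+\tau)\le c_1, \tag{5.3}$$
*the spectral radius of $G$ is less than $q$, and for every $x$,*
$$\sum_{r\ge0}q^{-2r}\|G^rx\|_V^2\le\Lambda\|x\|^2,\qquad \Lambda:=C_1\frac{(1+\tau)^2}{\tau}. \tag{5.4}$$

**Theorem 1 (Mean-square convergence).** *Suppose Assumption 1 and (5.3) hold, and $16\Lambda\tau^2(\alpha+1/B)\le N$. Then*
$$\mathbb E\|\theta^R-\theta^\star\|_J^2\le\frac{2\Lambda}{\kappa_\gamma}\left[q^{2R}\|x^0\|^2+\frac{2\tau^2\sigma^2}{(1-q^2)NB}\right]. \tag{5.5}$$
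*Moreover, with a constant depending only on $\tau$ and $\mu$,*
$$\mathbb E\|\bar\theta_R-\theta^\star\|_J^2\le C_{\tau,\mu}\left[\frac{\sigma^2}{RNB}+q^R\|x^0\|^2\right]. \tag{5.6}$$

The additional condition controls sampling noise. For any given $\tau$ and $N$, it holds once $E$ and $B$ are large enough. Both results are proved in Appendix B.

**Corollary 1 (Rounds to a given Cramér error).** *Take $\tau=c\min\{1/\mu,\ 1/(\varrho^2\log(e/\varrho))\}$ for a small universal $c$, and take $E$ and $B$ large enough. Then $\mathbb E\,\ell_2^2(\eta_{\theta^R},\eta_{\theta^\star})\le\epsilon^2$ after*
$$R=O\left(\Big(1+\frac{\varrho^2\log(e/\varrho)}{\mu}\Big)\log\Big(2+\frac{\sqrt{\iota_K}\,\|x^0\|}{\mu\epsilon}\Big)\right)\text{ rounds.}$$

Indeed, $\log(2+\tau)\le2\log(e/\varrho)$ gives (5.3). Also $c\le\tau\le1/\mu$, so $\Lambda/\kappa_\gamma=O(\mu^{-2})$. The claim follows from (3.1) and (5.5).

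### 5.3 Sharpness of the Threshold

**Theorem 2 (Divergence from rewards alone).** *There is a universal constant $C_2$ with the following property. Let $\alpha\le1/2$, $E$, and $\varrho_0\in(0,1]$ satisfy*
$$\varrho_0^2\,\tau\log(2+\tau)\ge C_2 .$$
*For every $\gamma$ close enough to $1$ and every $K\ge1/(1-\gamma)$, there is a reward-heterogeneous federation satisfying Assumption 1 such that:*

1. *the shared state chain is uniformly ergodic, and $\varrho\le\varrho_0$;*
2. *every reward is $(1-\gamma)\iota_K$ or $\iota_K$;*
3. *for every $B$ and every $\theta^0$ outside a proper affine subspace, $\|\mathbb E\theta^R-\theta^\star\|\ge c(\theta^0)(3/2)^R$ with $c(\theta^0)>0$, and $\|\mathbb E\bar\theta_R\|\to\infty$.*

The construction, given in Appendix C, is tuned to the period $E$. Randomizing the number of local steps removes this resonance.

**Proposition 3 (Geometric local training).** *Under Assumption 1, let each client draw its number of local steps independently in each round, from the geometric law on $\{0,1,\dots\}$ with mean $E$. If $\varrho^2\tau<1/12$, the round map has spectral radius less than $(1+\frac12\min\{\mu\tau,1\})^{-1}$. Conversely, if $\varrho^2=1/(N+1)$ with $N\ge2$ and $\varrho^2\tau\ge8$, some one-state federation with this $\varrho$ has an unstable round map.*

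**Remark 1.** By Theorem 2, a pair $(\alpha,E)$ that is stable on all federations with correlation at most $\varrho$ has $\tau=O(1/(\varrho^2\log(e/\varrho)))$. On a homogeneous one-state problem with $\phi=1$, each round multiplies the expected error of the mean by $(1-\alpha(1-\gamma))^E\ge e^{-4\mu\tau}$. Hence no tuning based on $\varrho$ alone improves the coefficient $\varrho^2\log(e/\varrho)/\mu$ in Corollary 1. This is a statement about FedVR-DistTD, not about all protocols. Our constant $C_2$ is very large, so the logarithm is established as an asymptotic effect. Divergence itself occurs at ordinary parameter values, as the next section shows.

## 6 EXAMPLES

Both examples have one state, $\phi=1$, and the two rewards of Lemma 2(b).

### 6.1 Two Deterministic Clients

Client 1 always receives the low reward and client 2 the high reward, so the run is deterministic. Here $\widetilde A_1=1-\gamma$ and $\widetilde A_2=1$. Each round multiplies the shortfall error by
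$$\widetilde G=1-\frac{2-\gamma}{4}\left[\frac{1-(1-\alpha(1-\gamma))^E}{1-\gamma}+1-(1-\alpha)^E\right].$$
For $\gamma\ge31/32$ and $\tau\ge8$, the bracket is at least $32(1-e^{-1/4})+1-e^{-8}>8$. Thus $\widetilde G<-1$.

The shortfall $L$ of the fixed point satisfies $L=\gamma L/2$, so it is zero. The uniform initialization $\theta^0=0$ has positive shortfall and therefore diverges. For $\gamma=0.99$, $\alpha=0.1$, and $E=200$, each round multiplies the error of the mean by about $0.82$ and the error of the shortfall by about $-3.83$.

### 6.2 One Unusual Client

Client 1 always receives the low reward. The other $N-1\ge1$ clients receive each reward with probability $1/2$. A transition takes only two values, so (3.2) gives
$$\varrho^2=\frac{(N-1)/(4N^2)}{(N^2-1)/(4N^2)}=\frac1{N+1}.$$
As $\gamma\to1$, the average of the $\widetilde A_i$ tends to $(N-1)/(2N)\ge1/4$, and $\widetilde Q_1\to\tau$. The other $\widetilde Q_i$ are positive. The limit of $\widetilde G$ is therefore at most $1-\tau/(4N)$, which is below $-1$ when $\varrho^2\tau\ge8$.

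## 7 CONCLUSION

Same-sample differences protect the mean from reward heterogeneity, but they do not protect the return distribution. Up to universal constants, FedVR-DistTD is stable on all federations with correlation at most $\varrho$ exactly when $\varrho^2\alpha E\log(2+\alpha E)\lesssim1$. Geometric local training removes the logarithm for the expected iterates. We have not determined the best constants or treated Markovian sampling.

## A PROOFS OF THE INGREDIENTS

### A.1 Proof of Lemma 1

The energy viewpoint is familiar from scalar TD (Liu & Olshevsky, 2021). Write $x=\operatorname{vec}X$, $u=X^\top\phi(S)$, $u'=X^\top\phi(S')$, and $M=M(\omega)$. Then
$$A(\xi)x=(u-Mu')\otimes\phi(S),\qquad x^\top A_ix=\mathbb E_i\big[\|u\|^2-u^\top Mu'\big].$$
Stationarity gives $\mathbb E_i\|u'\|^2=\mathbb E_i\|u\|^2$. Hence $x^\top A_ix$ lies between $\kappa_\gamma\mathbb E_i\|u\|^2$ and $2\mathbb E_i\|u\|^2$. Expanding squares also gives
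$$\mathbb E_i\|u-Mu'\|^2\le2x^\top A_ix,\qquad \mathbb E_i\|u'-M^\top u\|^2\le2x^\top A_ix .$$
This proves (5.1).

Applying (3.2) to each coordinate of $A(\xi)x$ proves the first half of (5.2). For the second half, stationarity gives $\mathbb E_i[u\otimes\phi(S)]=\mathbb E_i[u'\otimes\phi(S')]$, so
$$A_i^\top x=\mathbb E_i\big[(u'-M^\top u)\otimes\phi(S')\big].$$
Apply (3.2) to each coordinate of this integrand. ∎

Put $P=I-\alpha\bar A$. Since $\alpha\le1/2$, (5.1) implies
$$\mathbb E_i\|(I-\alpha A(\xi))x\|^2\le\|x\|^2-\alpha x^\top A_ix, \tag{A.1}$$
$$\|\bar Ax\|^2\le2\|x\|_V^2,\qquad \|Px\|^2\le\|x\|^2-\alpha\|x\|_V^2,\qquad \|P^E\|\le q^2. \tag{A.2}$$
In particular, each $I-\alpha A_i$ is a contraction. The norm inequalities extend to complex vectors by adding those for the real and imaginary parts.

### A.2 Proofs of Lemma 2 and Proposition 1

In matrix form, $A(\xi)$ sends $X$ to $\phi(S)\phi(S)^\top X-\phi(S)\phi(S')^\top XM(\omega)^\top$. The map $X\mapsto X\ell$ therefore intertwines $A_i$ with $\widetilde A_i$, and hence $G$ with $\widetilde G$.

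If $\ell$ indicates the first $k$ coordinates, then $\iota_K\ell^\top u$ is the integral of $(k\iota_K-z)_+$ against the measure represented by $u$. Linear splitting preserves this integral. For $k=K$ it is minus the first moment of a zero-mass measure, which the pushforward multiplies by $\gamma$. This proves (a). For (b) and $z\ge0$, the function $(a-\omega-\gamma z)_+$ equals $\gamma(a-z)_+$ at the low reward and vanishes at the high reward.

In a reward-heterogeneous federation, the matrices in case (a) all equal one matrix $\widetilde A$. Thus $\widetilde G=(I-\alpha\widetilde A)^E$, whose norm is below one by (A.2) with $K=1$. This proves Proposition 1. ∎

## B PROOFS OF CONVERGENCE

The letter $C$ denotes universal constants.

### B.1 Proof of Proposition 2

We use a small-gain argument on one round, as in the lifting approach to sampled-data systems (Chen & Francis, 1995). The norm is the sum of the magnitudes of the Fourier coefficients.

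**Step 1: Eliminate the client deviations.** Starting from error $x$, the expected local errors satisfy
$$x_{i,t+1}=x_{i,t}-\alpha(A_ix_{i,t}-D_ix),\qquad x_{i,0}=x. \tag{B.1}$$
Let $m_t$ be their average, so $m_E=Gx$, and let $e_t=(x_{i,t}-m_t)_i$. Give $N$-tuples the squared norm $N^{-1}\sum_i\|e_i\|^2$. Define
$$\mathsf Dx=(D_ix)_i,\qquad \mathsf Ce=\frac1N\sum_iD_ie_i .$$
Let $\mathsf W$ apply $I-\alpha A_i$ to component $i$ and then subtract the average, so that $\|\mathsf W\|\le1$. Then $e_0=0$ and
$$m_{t+1}=Pm_t-\alpha\mathsf Ce_t,\qquad e_{t+1}=\mathsf We_t-\alpha\mathsf D(m_t-m_0).$$
With $y_t=V^{1/2}m_t$, this gives, for $0\le t<E$,
$$m_{t+1}=Pm_t+\alpha V^{1/2}(\mathcal Ky)_t,\qquad (\mathcal Ky)_t=\alpha\sum_{l=1}^t\mathsf K_l(y_{t-l}-y_0), \tag{B.2}$$
where $\mathsf K_l=V^{-1/2}\mathsf C\mathsf W^{l-1}\mathsf DV^{-1/2}$. The two inequalities in (5.2) give $\|\mathsf K_l\|\le2\varrho^2$.

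**Step 2: Bound the pooled response.** Fix $z$ with $|z|=q$. Its $E$-th roots are $\zeta_j=\zeta_0e^{2\pi\mathrm ij/E}$ for $j\in\mathbb Z/E\mathbb Z$, where $|\arg\zeta_0|\le\pi/E$. Write $|j|$ for the distance from $j$ to $E\mathbb Z$. The argument of $\zeta_j$ is at distance at least $\pi|j|/E$ from $2\pi\mathbb Z$. Therefore
$$|\zeta_j-1|\ge2\sqrt{|\zeta_j|}\,\big|\sin(\tfrac12\arg\zeta_j)\big|\ge|j|/E .$$

Let $H_j=\alpha V^{1/2}(\zeta_j-P)^{-1}V^{1/2}$. We claim
$$\|H_j\|\le\Gamma(|j|),\qquad \Gamma(n):=\min\{4,10\tau/n\},\quad\Gamma(0):=4. \tag{B.3}$$
Suppose $(\zeta_j-P)m=\alpha V^{1/2}u$. Taking the inner product with $m$ and using (A.2),
$$|\zeta_j|\|m\|^2\le\|Pm\|\|m\|+\alpha\|m\|_V\|u\|\le\|m\|^2-\tfrac\alpha2\|m\|_V^2+\alpha\|m\|_V\|u\|.$$
Since $1-|\zeta_j|\le\alpha\mu/4$, we obtain $\|m\|_V\le4\|u\|$. Next, $(\zeta_j-1)m=\alpha(V^{1/2}u-\bar Am)$ has norm at most $5\sqrt2\,\alpha\|u\|$. Together with $\|m\|_V\le\sqrt2\|m\|$, this proves (B.3).

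**Step 3: Bound the loop gain.** Every sequence $(y_t)_{0\le t<E}$ has the expansion
$$y_t=\sum_j\widehat y_j\zeta_j^t,\qquad \widehat y_j=\frac1E\sum_{t<E}y_t\zeta_j^{-t}.$$
Define $\|y\|_{\mathcal W}=\sum_j\|\widehat y_j\|$, so $\|y_0\|\le\|y\|_{\mathcal W}$. Let $\mathcal H$ multiply coefficient $j$ by $H_j$.

For a single mode $y_t=\zeta_k^tv$,
$$(\mathcal Ky)_t=\alpha\sum_{l=1}^{E-1}\mathbf 1_{\{t\ge l\}}\big(\zeta_k^{-l}\zeta_k^t-1\big)\mathsf K_lv,\qquad |\zeta_k^{-l}|\le q^{-1}<3/2 .$$
Summing geometric series, coefficient $j$ of $\mathbf 1_{\{t\ge l\}}\zeta_k^t$ has modulus at most $\min\{1,1/(2|j-k|)\}$. That of $\mathbf 1_{\{t\ge l\}}$ has modulus at most $q^{-1}\min\{1,2/|j|\}$. Hence
$$\|\mathcal H\mathcal Ky\|_{\mathcal W}\le2\varrho^2\tau\|v\|\sum_j\Gamma(|j|)\left(\frac2{1+|j-k|}+\frac6{1+|j|}\right).$$
The function $\Gamma$ is nonincreasing, and each value of $\min\{|j|,|j-k|\}$ occurs at most four times. So for every $k$,
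$$\sum_j\frac{\Gamma(|j|)}{1+|j-k|}\le4\sum_{n\ge0}\frac{\Gamma(n)}{1+n}\le C\log(2+\tau).$$
Sum over modes and choose $c_1$ small. Then (5.3) gives
$$\|\mathcal H\mathcal Ky\|_{\mathcal W}\le\tfrac12\|y\|_{\mathcal W}\quad\text{for all }y. \tag{B.4}$$

**Step 4: Bound the resolvent.** For $s\in[0,1]$, let $G_s$ be the map $m_0\mapsto m_E$ obtained by replacing $\mathcal K$ with $s\mathcal K$ in (B.2). Thus $G_0=P^E$ and $G_1=G$.

Suppose $(z-G_s)x=w$, and let $m_t$ be the trajectory from $x$. Set
$$m'_t=P^t(z-P^E)^{-1}w,\qquad m''_t=m_t-m'_t,$$
and let $y'=V^{1/2}m'$ and $y''=V^{1/2}m''$. Then $m''_E=zm''_0$, so shifting $m''$ by one step multiplies its coefficient $j$ by $\zeta_j$. Taking coefficients in (B.2) yields $y''=s\mathcal H\mathcal K(y'+y'')$. By (B.4),
$$\|y''\|_{\mathcal W}\le2\|\mathcal H\mathcal Ky'\|_{\mathcal W}.$$

If $w=0$, this forces $x=0$. So no $G_s$ has an eigenvalue on the circle $|z|=q$. The eigenvalues of $G_0$ lie inside that circle, and by continuity so do those of $G$.

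For general $w$, Cauchy–Schwarz, Parseval, and $\sum_j\Gamma(|j|)^2\le C(1+\tau)$ give
$$\|\mathcal H\mathcal Ky'\|_{\mathcal W}\le C\sqrt{1+\tau}\,\max_t\|(\mathcal Ky')_t\|\le C\sqrt{1+\tau}\Big(\|y'_0\|+\frac1E\sum_{t<E}\|y'_t\|\Big).$$
The last step uses $\varrho^2\tau\le C$. Consequently,
$$\|(z-G)^{-1}w\|_V^2\le C(1+\tau)\Big(\|m'_0\|_V^2+\frac1E\sum_{t<E}\|m'_t\|_V^2\Big).$$
Expand both resolvents in powers of $1/z$ and average over $|z|=q$. This gives
$$\sum_rq^{-2r}\|G^rw\|_V^2\le C(1+\tau)\max_{t<E}\sum_rq^{-2r}\|P^{rE}P^tw\|_V^2. \tag{B.5}$$

**Step 5: Sum the homogeneous response.** We have $\|Pv-v\|_V\le\sqrt2\,\alpha\|\bar Av\|\le2\alpha\|v\|_V$. Hence $\|P^tv\|_V\ge(1-2\alpha)^t\|v\|_V$, and (A.2) gives
$$\|v\|^2-\|P^Ev\|^2\ge\alpha\sum_{t<E}(1-2\alpha)^{2t}\|v\|_V^2\ge\tfrac14(1-e^{-4\tau})\|v\|_V^2 .$$
Since $\|P^E\|\le q^2$,
$$q^{-2}\|P^Ev\|^2\le\|v\|\|P^Ev\|\le\|v\|^2-\tfrac18(1-e^{-4\tau})\|v\|_V^2 .$$
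Telescoping yields $\sum_rq^{-2r}\|P^{rE}v\|_V^2\le C\frac{1+\tau}{\tau}\|v\|^2$. Substituting $v=P^tw$ in (B.5) proves (5.4). ∎

### B.2 Proof of Theorem 1

For a fixed vector $v$, define $\widehat Q_iv=u_E$ by
$$u_0=0,\qquad u_{t+1}=(I-\alpha A(\xi_{i,t}))u_t+\alpha v .$$
By (A.1) and Minkowski's inequality, $\mathbb E\|u_t\|^2\le\alpha^2t^2\|v\|^2$. Hence
$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-\alpha\,\mathbb E[u_t^\top A_iu_t]+(2t+1)\alpha^2\|v\|^2 .$$
Summing gives $\alpha\sum_{t<E}\mathbb E[u_t^\top A_iu_t]\le\tau^2\|v\|^2$.

The centered process $u_t-\mathbb Eu_t$ evolves by the contraction $I-\alpha A_i$ plus the martingale difference $-\alpha(A(\xi_{i,t})-A_i)u_t$. By (5.1), its final second moment is at most $2\alpha\tau^2\|v\|^2$. For $\widehat Q=N^{-1}\sum_i\widehat Q_i$, it follows that
$$\mathbb E\|\widehat Qv\|^2\le\tau^2\|v\|^2,\qquad \mathbb E\|(\widehat Q-\bar Q)v\|^2\le\frac{2\alpha\tau^2}N\|v\|^2 .$$

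Write $c^r=\bar Ax^r+\varepsilon^r$. Given the past, $\varepsilon^r$ is centered and independent of $\widehat Q^r$, with second moment at most $(2\sigma^2+4\|x^r\|_V^2)/(NB)$. By (4.1),
$$x^{r+1}=Gx^r+w^r,\qquad w^r=-\widehat Q^r\varepsilon^r-(\widehat Q^r-\bar Q)\bar Ax^r .$$
The $w^r$ are martingale differences, and their two summands are orthogonal. Thus
$$\mathbb E\|w^r\|^2\le\frac{2\tau^2\sigma^2}{NB}+\frac{4\tau^2}N\Big(\alpha+\frac1B\Big)\mathbb E\|x^r\|_V^2. \tag{B.6}$$

Let $Z_R=\sum_{r\le R}q^{-2r}\mathbb E\|x^r\|_V^2$. Martingale orthogonality, (5.4), (B.6), and $q^{-2}\le2$ give
$$Z_R\le\Lambda\|x^0\|^2+\Lambda\sum_{r<R}q^{-2r-2}\mathbb E\|w^r\|^2\le\Lambda\|x^0\|^2+\frac{2\Lambda\tau^2\sigma^2q^{-2R}}{(1-q^2)NB}+\frac{Z_R}2 .$$
Since $\kappa_\gamma\mathbb E\|x^R\|_J^2\le q^{2R}Z_R$, this proves (5.5).

For the tail average, let $s=\lfloor R/2\rfloor$. Then
$$(R-s)(I-G)(\bar\theta_R-\theta^\star)=x^s-x^R+\sum_{r=s}^{R-1}w^r .$$
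By (5.5) and (B.6), the right side has second moment at most $C_{\tau,\mu}R\,(\sigma^2/(NB)+q^R\|x^0\|^2)$. By (5.4) and Cauchy–Schwarz, $\|(I-G)^{-1}w\|_V^2\le\Lambda\|w\|^2/(1-q^2)$. This proves (5.6). ∎

## C PROOF OF THEOREM 2

We build a bounded filter whose step response has a peak of height $\log\tau$, one round after the step. Synchronization resets the client drift, and this reset acts as a step input. The next control direction then samples the peak.

Since $\varrho_0\le1$, taking $C_2$ large lets us assume that $\tau$ exceeds any fixed constant. Let $n_0$ be the largest integer with $2n_0(2n_0+3)\le\tau$, and set
$$d_0=2n_0+3,\qquad n=\lceil\tau\rceil,\qquad \nu=\frac{\alpha}{2d_0}.$$
Then $n_0\le E\nu\le n_0+2$.

### C.1 The Filter

We use Fejér's polynomial (Zygmund, 1959, Chapter VIII):
$$p(w)=\sum_{k=1}^{2n_0+1}p_kw^k=\frac14\sum_{l=1}^{n_0}\frac{w^{n_0+1-l}-w^{n_0+1+l}}l .$$
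For all $m$ and $\varphi$, one has $|\sum_{l\le m}\sin(l\varphi)/l|\le\int_0^\pi\frac{\sin t}t\,dt<2$ (Gronwall, 1912). Hence $\|p\|_\infty<1$ on the unit circle.

There are a nilpotent matrix $T_0$ of size $2n_0+1$ and vectors $b_0,c_0$ such that $c_0^\top T_0^{k-1}b_0=p_k$ for all $k\ge1$, and
$$\|T_0x+b_0u\|^2+(c_0^\top x)^2\le\|x\|^2+u^2\qquad\text{for all }x,u. \tag{C.1}$$
We recall the required-supply argument of Willems (1972). For a finitely supported input $(u_t)_{t<0}$, let
$$W(u)=\sum_{t<0}\big(u_t^2-(p*u)_t^2\big)\ge(1-\|p\|_\infty^2)\sum_{t<0}u_t^2 .$$
Define $\|x\|^2$ as the infimum of $W(u)$ over inputs with $(u_{-1},\dots,u_{-2n_0-1})=x$. As a quotient of the form $W$, this is a positive definite quadratic form. Appending an input $u_0$ shifts $x$ and changes $W$ by $u_0^2-(\sum_kp_kx_k)^2$. Writing this shift register in an orthonormal basis gives (C.1).

On $\mathbb R^{d_0}=\mathbb R\oplus\mathbb R^{2n_0+1}\oplus\mathbb R$, define
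$$T(u,x,o)=\big(0,\ T_0x+\tfrac12b_0u,\ \tfrac12c_0^\top x\big),\qquad f=(1,0,0),\qquad g=(0,0,1).$$
Then $T$ is nilpotent and $g^\top T^kf=p_{k-1}/4$, with coefficients outside the stated range equal to zero. The matrix $T_1=T+\frac12(ff^\top+gg^\top)$ is a contraction, because (C.1) gives
$$\|T_1(u,x,o)\|^2\le\tfrac12u^2+\|x\|^2+\tfrac12o^2 .$$

In this appendix, put
$$P=(1-\nu)I+\nu T,\qquad F=(I-T)^{-1}f,\qquad \Psi_t=-g^\top P^tF\quad(t\ge0),$$
and $\Psi_t=0$ for $t<0$.

**Lemma 3.** *We have $\Psi_0=0$ and $\Psi_t\ge0$. Moreover, $E^{-1}\sum_t\Psi_t^2\le1/64$, and $\Psi_E\ge c\log\tau$ for large $\tau$, with $c>0$ universal.*

*Proof.* Since $p(1)=0$, we have $\psi_k:=-g^\top T^kF=\frac14\sum_{j\le k-2}p_j$. Explicitly,
$$\psi_{n_0+3-l}=\psi_{n_0+2+l}=\frac1{16}\sum_{j=l}^{n_0}\frac1j\qquad(1\le l\le n_0),$$
and all other $\psi_k$ vanish. The binomial theorem gives $\Psi_t=\mathbb E\,\psi_{\mathrm{Bin}(t,\nu)}$. This proves the first two claims.

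Next,
$$\sum_k\psi_k^2=\frac1{128}\sum_{j,j'\le n_0}\frac1{\max(j,j')}\le\frac{n_0}{64},\qquad \sum_{t\ge0}\Pr(\mathrm{Bin}(t,\nu)=k)=\frac1\nu .$$
Jensen's inequality therefore gives $\sum_t\Psi_t^2\le n_0/(64\nu)\le E/64$.

Finally, by Chebyshev's inequality, $\mathrm{Bin}(E,\nu)$ is within $2\sqrt{n_0+2}$ of its mean with probability at least $3/4$. Thus
$$\Psi_E\ge\frac3{64}\log\frac{n_0}{2\sqrt{n_0+2}+3},$$
and $n_0\asymp\sqrt\tau$. ∎

### C.2 The Federation

**States and features.** The state space is the disjoint union of the unit sphere $\mathcal S_1\subset\mathbb R^{d_0}$ and the cube $\mathcal S_2=\{\pm1\}^{n+2}$. Features lie in $\mathbb R^{d_0}\oplus\mathbb R^n$. For $v\in\mathcal S_1$ and $s=(s_f,s_g,s_1,\dots,s_n)\in\mathcal S_2$, set
$$\phi(v)=(v,0),\qquad \phi(s)=\Big(\frac{s_ff+s_gg}{\sqrt{2d_0}},\ \frac{(s_1,\dots,s_n)}{\sqrt{2n}}\Big).$$
The stationary law will be the equal mixture of the two uniform laws. Then $\|\phi\|\le1$ and $\Sigma_\phi\succ0$.

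**Shared dynamics.** Let $O$ be a random orthogonal matrix with mean $T_1$. One is obtained by replacing the singular values of $T_1$ with random signs having those means. With probability $\epsilon$, the next state is drawn from the stationary law. Otherwise $v\in\mathcal S_1$ moves to $O^\top v$, and a state in $\mathcal S_2$ moves to an independent uniform point of $\mathcal S_2$. The stated law is invariant, and the chain is uniformly ergodic for $\epsilon>0$.

**Rewards.** Use Lemma 2(b) with $a=\iota_K\le1$. There are $2n$ clients, indexed by $(j,\pm)$. The reward is low unless both $s$ and $s'$ lie in $\mathcal S_2$. In that case, client $(j,\pm)$ receives the low reward with probability
$$\tfrac12\pm\beta(s_fs'_j+s_js'_g),\qquad 0<\beta\le\tfrac14 .$$

**Correlation.** The density of $\mathcal D_{j,\pm}$ with respect to $\bar{\mathcal D}$ is $1\pm\chi_j$, where
$$\chi_j=2\beta\varsigma\,(s_fs'_j+s_js'_g)\,\mathbf 1_{\{s,s'\in\mathcal S_2\}},$$
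and $\varsigma$ is $1$ for a low reward and $-1$ for a high one. The $\chi_j$ are centered and orthogonal in $L^2(\bar{\mathcal D})$, with squared norms at most $4\beta^2$. Bessel's inequality gives $\varrho^2\le4\beta^2/n$. Setting $\delta=\tau\beta^2/(8n)$, we obtain
$$\varrho^2\tau\le32\delta. \tag{C.2}$$
Since $n\le2\tau$, every $\delta\in(0,1/256]$ corresponds to an admissible $\beta$.

**Reduced dynamics.** The matrices $\widetilde A_i$ do not depend on $K$, and they depend continuously on $(\gamma,\epsilon)$. We first work at the limit $(\gamma,\epsilon)=(1,0)$. Let $\mathbf e_j$ be the coordinate vectors of the second feature block, and let $\kappa_0=\beta/(4\sqrt{d_0n})$. Direct calculation gives
$$\Sigma_\phi=\frac{I+\frac12(ff^\top+gg^\top)}{2d_0}\oplus\frac I{4n},$$
$$\mathbb E_{j,\pm}\big[\mathbf 1_{\rm low}\,\phi(S)\phi(S')^\top\big]=\Big(\frac{T_1}{2d_0}\oplus0\Big)\pm\kappa_0(f\mathbf e_j^\top+\mathbf e_jg^\top).$$
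Therefore
$$\widetilde A_{j,\pm}=\Big(\frac{I-T}{2d_0}\oplus\frac I{4n}\Big)\mp\kappa_0(f\mathbf e_j^\top+\mathbf e_jg^\top).$$

Run (B.1) with these matrices, starting from $(m_0,0)$. Substitution shows that client $(j,\pm)$ follows $\big(m_t,\ \pm\frac{\nu}{\alpha\kappa_0}u_t\mathbf e_j\big)$, where $u_0=0$ and
$$m_{t+1}=Pm_t+\nu u_tf,\qquad u_{t+1}=\vartheta u_t-\frac\delta E(y_0-y_t),\qquad y_t=g^\top m_t. \tag{C.3}$$
Here $\vartheta=1-\alpha/(4n)\ge1-1/(4E)$. Averaging cancels the second block, so $\widetilde G(m_0,0)=(m_E,0)$.

### C.3 An Eigenvalue Equal to Two

First let $(u_t)_{t\le E}$ be any real sequence with $u_0=0$, and put $v_k=u_{k+1}-u_k$. Since $\nu f=(I-P)F$, the first equation of (C.3) has the solution
$$m_t=P^tm_0+u_tF-\sum_{k<t}v_kP^{t-1-k}F .$$
The spectral radius of $P$ is $1-\nu<1$. So $m_E=2m_0$ holds exactly when
$$m_0=\sum_{r\ge0}2^{-r-1}P^{rE}\Big(u_EF-\sum_{k<E}v_kP^{E-1-k}F\Big).$$
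With this choice, for $0\le t<E$,
$$y_t=Y_t-u_E\sum_{r\ge0}2^{-r-1}\Psi_{rE+t},\qquad Y_t:=\sum_{r\ge0}2^{-r}\sum_{k<E}v_k\Psi_{rE+t-1-k}. \tag{C.4}$$

For $w\in\mathbb R^E$, write $\|w\|_*^2=E^{-1}\sum_tw_t^2$. Generate $u$ by $u_{t+1}=\vartheta u_t-\delta w_t/E$, and then generate $y$ by (C.4). This defines $y=\delta\mathcal Mw$ for a linear map $\mathcal M$ independent of $\delta$. We have
$$|u_t|\le\delta\|w\|_*,\qquad \|v\|_*\le\frac{5\delta}{4E}\|w\|_* .$$
Cauchy–Schwarz and Lemma 3 then give
$$|Y_t|\le\frac E4\|v\|_*\le\frac5{16}\delta\|w\|_*,\qquad \|y\|_*\le\Big(\frac5{16}+\frac18\Big)\delta\|w\|_* .$$

Hence, for $0\le\delta\le1/256$, the equation $y=\delta\mathcal M(\mathbf 1-y)$ has a unique solution. This solution is continuous in $\delta$, vanishes at $\delta=0$, and satisfies $\|y\|_*\le1/4$. Since $\vartheta^E\ge3/4$,
$$-u_E=\frac\delta E\sum_{k<E}\vartheta^{E-1-k}(1-y_k)\ge\delta\Big(\frac34-\frac14\Big)=\frac\delta2 .$$
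All $\Psi_t$ are nonnegative. Keeping only the term $r=1$ in the sum that multiplies $u_E$ in (C.4), we get
$$y_0\ge\frac{\delta\Psi_E}8-\delta .$$

For large $\tau$, the value $\delta=16/\Psi_E$ is at most $1/256$, and it gives $y_0>1$. By the intermediate value theorem, $y_0=1$ for some $\delta\in(0,16/\Psi_E]$. At that value $\mathbf 1-y=y_0\mathbf 1-y$, so the sequences solve (C.3). They satisfy $m_E=2m_0$ and $g^\top m_0=1$. Thus $2$ is an eigenvalue of $\widetilde G$.

### C.4 Completion of the Proof

By (C.2) and Lemma 3, $\varrho^2\tau\le512/\Psi_E\le C/\log(2+\tau)$. Taking $C_2\ge C$ gives $\varrho\le\varrho_0$. This bound holds for all $\gamma$, $\epsilon$, and $K$.

By continuity, for small $\epsilon>0$ and all $\gamma$ close enough to $1$, the map $\widetilde G$ has an eigenvalue $\lambda$ with $|\lambda|>3/2$. Let $w^*$ be a corresponding left eigenvector. Lemma 2 gives
$$w^*\,\mathbb E(\Theta^R-\Theta^\star)\ell=\lambda^R\,w^*(\Theta^0-\Theta^\star)\ell .$$
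The last factor is nonzero outside a proper affine subspace, which proves the last-iterate claim. For the tail average, $\lambda^R$ is replaced by $(\lambda^R-\lambda^s)/((R-s)(\lambda-1))$ with $s=\lfloor R/2\rfloor$. Its modulus tends to infinity. ∎

## D PROOF OF PROPOSITION 3

Let $s=1/\tau$. With geometric stopping, (4.2) holds with
$$Q_i=\alpha\sum_{t\ge0}\Big(\frac E{E+1}\Big)^{t+1}(I-\alpha A_i)^t=(A_i+s)^{-1},\qquad\|Q_i\|\le\tau .$$
In expectation, the update is therefore the regularized DANE step of Shamir et al. (2014). Applying the resolvent identity twice and using $\sum_iD_i=0$ gives
$$\bar Q=(\bar A+s)^{-1}+(\bar A+s)^{-1}\mathcal E(\bar A+s)^{-1},\qquad \mathcal E=\frac1N\sum_iD_iQ_iD_i .$$
By (5.2) and Cauchy–Schwarz, $\|V^{-1/2}\mathcal EV^{-1/2}\|\le2\varrho^2\tau$.

Suppose $Gx=zx$ with $x\ne0$ and $|z|\ge(1+\frac12\min\{\mu\tau,1\})^{-1}$. Put $\lambda=1-1/z$ and $v=(\bar A+s)^{-1}\bar Ax\ne0$. Then $|\lambda|\le5/2$ and $\operatorname{Re}(\lambda s)\ge-\mu/2$. The eigenvalue equation reads $z(\bar A+\lambda s)x=-\mathcal Ev$, so partial fractions give
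$$v=-\big[(\bar A+s)^{-1}-\lambda(\bar A+\lambda s)^{-1}\big]\mathcal Ev .$$

If $(\bar A+t)m=V^{1/2}u$, then $\|m\|_V^2+\operatorname{Re}(t)\|m\|^2\le\|m\|_V\|u\|$. Thus $\|V^{1/2}(\bar A+t)^{-1}V^{1/2}\|$ is at most $1$ for $t=s$ and at most $2$ for $t=\lambda s$. It follows that $\|v\|_V\le12\varrho^2\tau\|v\|_V$, which is impossible when $\varrho^2\tau<1/12$.

For the converse, use the federation of Section 6.2. The calculation there needs only $\widetilde Q_1\to\tau$ and $\widetilde Q_i>0$, and both hold under geometric stopping. ∎
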